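# High Multiplicity Scheduling with Metric Switching Costs: an FPTAS for the Fixed and Continuous Cases with few Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single machine has to meet constant demands for $n$ products without backlog. It pays holding costs and sequence-dependent switching costs, and we look for a cyclic schedule of minimum average cost. Gabay, Grigoriev, Kreuzen and Oosterwijk treated one product in the Fixed variant, where each time slot is used at full rate or not at all, and two products in the Continuous variant.

We give a fully polynomial-time approximation scheme (FPTAS) for both variants and every constant number of products. We assume that the switching costs satisfy the triangle inequality and, in the Continuous variant, that they are positive. The scheme works at every feasible load, including full load, and does not augment the input. It competes with all cyclic schedules and returns its own in compact form.

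## 1 Introduction

In high multiplicity lot sizing, a few numbers describe an unending stream of demand. Gabay et al. [6] showed that in the Fixed variant even one product may need a cycle of exponential length. They solved that case and studied the Continuous variant for two products. They also showed strong NP-hardness when the number of products is part of the input.

In this work we pass from one or two products to any constant number, at the price of a factor $1+\varepsilon$. Theorem 1 treats the Fixed variant under the triangle inequality. Theorem 2 treats the Continuous variant when the switching costs are also positive. The exponent of the running time depends on $n$. The third variant of [6], the Discrete one, is covered only at full load, where it coincides with the Fixed one.

Our algorithm builds schedules of length $2^\ell$ from two of length $2^{\ell-1}$ and keeps only one from each group of similar schedules. This creates exponentially many small errors in the quantities produced, and there may be no spare capacity to absorb them. We cancel them by replacing a small fraction of the pieces by rounded continuous schedules. Such replacements also handle rare peaks in the stock, which can carry much of the cost.

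**Related Work.** The closest work after [6] is that of Grigoriev, Kreuzen and Oosterwijk [7]. They prove structural properties for general $n$ and approximate optimal schedules by augmenting the input. For related models, Dobson [5] gives a heuristic, and Lan and Olsen [10] give lower bounds. Brauner et al. [2] discuss what it means to output an exponentially long schedule efficiently.

We use the trimming idea of Ibarra and Kim [9] and a randomly shifted dissection as in Arora [1]. Describing a run by the fraction of a buffer that it clears is known from polling systems [8, 12]. The estimate in Appendix A is a version of the coin problem bounds for branching programs [4, 13]. We prove the form we need, using a pairwise-distance potential in the spirit of [3].

## 2 The Model and Basic Properties

Let $J=\{1,\dots,n\}$ with $n\ge2$. Product $i$ has demand rate $d_i$, production rate $p_i$ and holding cost $h_i$, all positive integers. The switching costs are nonnegative integers with $s_{i,i}=0$ and $s_{i,k}\le s_{i,j}+s_{j,k}$. They need not be symmetric. The machine keeps its setup while idle, and stocks may not become negative. A cyclic schedule returns to its initial setup and its initial stock, which we may choose.

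In LSP(F,$n$), each unit *slot* is idle or yields exactly $p_i$ units of one product $i$. In LSP(C,$n$), the machine may switch at any time and produce at any piecewise constant rate up to $p_i$. We write OPT for the infimum of the average costs of cyclic schedules.

Throughout, $n$ is constant and $O(\cdot)$ hides constants depending on $n$. Put
$$J_0=J\cup\{0\},\quad \nu=n+1,\quad \rho_i=d_i/p_i,\quad \rho_0=1-\sum_{i\in J}\rho_i,\quad P=\prod_{i\in J}p_i .$$
We assume $\rho_0\ge0$, which is equivalent to feasibility [6]. We measure the stock $y_i$ in multiples of $p_i$, so its holding cost is $w_i=h_ip_i$. Let $W=\sum_i w_i$. Inequalities, maxima and absolute values of vectors are taken coordinatewise.

**Segments.** A *segment* $S$ consists of an initial setup and a finite sequence of *steps*. A step is either an instantaneous switch or spends a time $u\ge0$ in a *mode*. Mode $0$ is idling. Mode $i\in J$ is production at full rate and requires setup $i$.

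Let $x_i(t)$ be the time spent in mode $i$ during the first $t$ steps. The final vector $x=x(S)\in\mathbb R^{J_0}$ is the *volume* of $S$, and $|S|=\sum_i x_i$ is its length. The segment changes the stock by
$$\Delta(x)=\Big(x_i-\rho_i\sum_{j\in J_0}x_j\Big)_{i\in J}.$$
It is *feasible from* $a$ if the stock stays nonnegative when it starts at $a$. For every $a$, feasible or not, let $c(S,a)$ be the switching costs plus the time integral of $w\cdot y$. Then
$$
\begin{aligned}
c(S,a)&=c(S,0)+|S|\,w\cdot a,\\
c(S_1S_2,0)&=c(S_1,0)+c(S_2,0)+|S_2|\,w\cdot\Delta(x(S_1)).
\end{aligned}\tag{1}
$$
Concatenation always requires matching setups. If $S_1,S_2$ are feasible from $r_1,r_2$, then $S_1S_2$ is feasible from
$$\max\{r_1,\ r_2-\Delta(x(S_1))\}.\tag{2}$$
*Scaling* all step lengths and the initial stock by $\alpha>0$ preserves feasibility and multiplies the holding costs by $\alpha^2$.

A segment is *integral* if all its step lengths are integers. A feasible integral segment that returns to its initial setup and stock is a schedule for LSP(F,$n$). Indeed, switches with no production between them can be merged by the triangle inequality. Over a cycle, the integral of the stock equals the sum of the end-of-slot stocks charged in [6].

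A segment is *accessible* if it has a description of polynomial size from which, given $t$ in binary, the type of step $t$ and the rational vector $x(t)$ can be computed in polynomial time. Binary search then tells what the machine does at any given time.

**Lemma 1.** *For LSP(F,$n$), we have $1\le W/4\le\mathrm{OPT}\le PW+n\max s_{i,j}$.*

*Proof.* Since $n\ge2$, each $\rho_i$ with $i\in J$ has a reduced denominator $k\ge2$. In particular $W\ge4$. At integer times, the fractional part of $y_i$ cycles through $k$ equally spaced values, so its mean is at least $(k-1)/(2k)\ge1/4$. For the upper bound, use a cycle of length $P$ with one run of each product. ∎

**Lemma 2.** *Let $S'$ arise from $S$ by changing step lengths, with $|S'|=|S|$ and $|x'(t)-x(t)|\le k$ for all $t$. Put $\tau(t)=\sum_{i\in J_0}(x_i'(t)-x_i(t))$. From a common initial stock,*
$$y_i'(t)-y_i(t)=x_i'(t)-x_i(t)-\rho_i\tau(t),$$
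*and the costs differ by $O(k)W|S|$.*

*Proof.* The identity follows from the definition of $\Delta$. Interpolate linearly in $t$. Let $T,T'$ be the elapsed times, $H=w\cdot y$ and $H'=w\cdot y'$. Since $\tau=T'-T$ vanishes at both ends,
$$\int H'\,dT'-\int H\,dT=\int(H'-H)\,dT'-\int\tau\,dH .$$
Now use $|H'-H|\le(\nu+1)kW$, $|\tau|\le\nu k$ and $|dH|\le W\,dT$. ∎

The next two lemmas change the volume of a segment without adding switches. They need no spare capacity.

**Lemma 3.** *Let $S$ have volume $x$ and be feasible from $a$, with stocks $y(t)$. Let $0\le x'\le x$, let $a_i'>a_i$ for all $i$, and suppose $b'=a'+\Delta(x')\ge0$. Then the steps of $S$ can be shortened to give a segment of volume $x'$ whose stocks from $a'$ satisfy $0\le y'(t)\le y(t)+\max\{a',b'\}$.*

*Proof.* We process the steps from last to first. We maintain a remaining volume $v$, initially $x'$, and the stock $z=a'+\Delta(v)$, initially $b'$. A step of mode $i$ and length $u$ receives the largest length $u'\le u$ such that $u'\le v_i$ and, if $i\in J$, also $(1-\rho_i)u'\le z_i$. We then subtract $u'$ from $v_i$. This keeps $v$ and $z$ nonnegative.

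Let $i\in J$. As long as $v_i>0$, the excess $(z_i-y_i)^+$ does not increase. In a step of another mode, $z_i$ grows by $\rho_iu'$ and $y_i$ by $\rho_iu$. In a step of mode $i$, either $u'=u$ or $z_i$ becomes zero. Once $v_i=0$, we have $z_i\le a_i'$. This proves the upper bound.

Suppose that $X=\{i:v_i>0\}$ is nonempty at the end. Since $x'\le x$, each $i\in X$ has a step that was shortened, and the bound $v_i$ was not the reason. Hence $i\in J$ and $z_i$ became zero in that step. So $z_i\le a_i<a_i'$ at the end. This contradicts
$$\sum_{i\in X}(z_i-a_i')=\Big(1-\sum_{i\in X}\rho_i\Big)\sum_{i\in X}v_i\ge0 .\qquad ∎$$

**Lemma 4.** *Let $Y\in\mathbb R^J$ be positive, $Y_0=\infty$, $K\ge1$ and $0<\gamma\le1$. Let $S$ be feasible with volume $x$ and with initial and final stocks $a,b\le KY$. Let $e\in\mathbb R^{J_0}$ have sum zero and satisfy $|e_i|\le\gamma\min\{x_i,Y_i\}$. Then the step lengths can be changed to give a segment of volume $x+e$ that is feasible from $(1+\gamma)a+\gamma Y$. From that stock it costs at most*
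$$(1+\gamma)^2c(S,a)+4\gamma K(w\cdot Y)|S|.$$

*Proof.* Scale $S$ by $2$ and apply Lemma 3 with $x'=x+e/\gamma$ and $a'=2a+Y$. Here $b_i'=a_i+b_i+Y_i+e_i/\gamma$ lies in $[0,4KY_i]$. Average the step lengths and stocks of $S$ and of the result, with weights $1-\gamma$ and $\gamma$. Each step grows by a factor of at most $1+\gamma$, the total length is unchanged, and the stocks lie between $0$ and $(1+\gamma)y(t)+4\gamma KY$. ∎

When we round a segment, one slot of safety stock for every product would be too expensive. Instead, we make room by deleting a few slots of one mode beforehand. Let $\mathbf 1_j$ be the $j$-th unit vector. Coordinate $0$ is ignored whenever a vector is added to a stock.

**Lemma 5.** *Let $S=S_1GS_2$ be feasible from $r$, where $S_1,S_2$ are integral and $|G|$ is an integer. Suppose that $S_1$ has at least $\nu$ slots of mode $j$ and that $S_2$ has a slot of mode $j'$. Let $\hat x$ have sum $|G|$ and arise from $x(G)$ by rounding each coordinate up or down. Then there is an integral segment $\hat S$ with the same initial and final setups such that*

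- *its volume is $x(S_1)+\hat x+x(S_2)-\nu\mathbf 1_j+\nu\mathbf 1_{j'}$;*
- *it is feasible from $r+(x(G)-\hat x)^++\nu\mathbf 1_j$;*
- *$c(\hat S,0)\le c(S,0)+O(W)|S|$.*

*If the three parts are accessible, so is $\hat S$.*

*Proof.* Delete the first $\nu$ slots of mode $j$ from $S_1$. Within $G$, replace each cumulative volume $x_i(t)$ by $\min\{\lceil x_i(t)\rceil,\hat x_i\}$. In $S_2$, lengthen the first nonempty step of mode $j'$ by $\nu$.

Now apply Lemma 2 with $k=\nu+1$. Rounding delays a step of $G$ by less than $\nu$, so $\tau\le0$ throughout. The cumulative volumes drop by at most $(x(G)-\hat x)^++\nu\mathbf 1_j$, and hence so do the stocks. ∎

Finally, without integrality there is a short catalogue that approximates all segments. The proof is in Appendices A and B.

**Lemma 6.** *Given an integer $R\ge2$ and $0<\beta<1$, one can compute a list of triples $(G,a,\hat c)$ in time polynomial in the input size, $\log R$ and $1/\beta$. Each $G$ is accessible and feasible from $a$, with $c(G,a)\le\hat c$, and the list has the following property.*

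*Consider any segment $G^*$ with an initial stock. Suppose that its number of steps, its length and its initial stocks are at most $R$, and that all its stocks are at least $\beta$ throughout. Then some triple has the same initial and final setups as $G^*$, and each coordinate of its initial stock, final stock and volume, as well as $\hat c$, differs from the corresponding value $v^*$ for $G^*$ by at most $\beta(v^*+1)$.*

## 3 Fixed Case with a constant number of products

This section proves our main result.

**Theorem 1.** *Fix $n\ge2$. Given $\varepsilon>0$ and a feasible instance of LSP(F,$n$) whose switching costs satisfy the triangle inequality, one can compute an accessible cyclic schedule of average cost at most $(1+\varepsilon)\mathrm{OPT}$. The algorithm is deterministic and runs in time polynomial in the binary input size and $1/\varepsilon$.*

It suffices to prove a ratio of $1+O(\varepsilon)$ when $1/\varepsilon$ is a sufficiently large integer.

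**Parameters.** We run the algorithm for every power of two $\lambda$ between $W/4$ and twice the upper bound of Lemma 1. Each run produces only feasible schedules, together with upper bounds on their costs, and we return the one with the best bound. We analyse the run with $\mathrm{OPT}<\lambda\le2\,\mathrm{OPT}$.

Put $Y_i=\lambda/w_i$ for $i\in J$, and $Y_0=\infty$. Then $Y_i\ge1/4$, $w\cdot Y=n\lambda$ and $W\le4\lambda$. Let $L$ be the input size plus $\lceil\log_2(1/\varepsilon)\rceil$. For sufficiently large integer constants $C_1,C_2,C_3$, define
$$\mu=C_1L,\quad K=\frac{\mu}{\varepsilon^2},\quad \gamma=\frac{\varepsilon}{K},\quad Q=(\mu+4)^\nu,\quad \delta=\frac{\gamma}{8\mu KQ},$$
$$\Theta=\frac{2\nu}{\delta},\quad Z=C_2K\Theta,\quad \kappa=\frac1{8Z},\quad \beta=\frac{\delta}{C_3K}.$$
These numbers and their reciprocals are polynomially bounded. We compute the catalogue of Lemma 6 for $\beta$ and $R=2^{\mu+1}+4K\lambda$.

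Call a mode $i\in J_0$ *cheap* if $Y_i\ge\Theta$, and *expensive* otherwise. Let $\bar\rho$ be the sum of $\rho_i$ over the cheap modes. Let $\ell_0$ be the least $\ell\le\mu$ with $\bar\rho\,2^\ell\ge2\nu K\Theta$, or $\mu$ if there is none. Put
$$T_0=2^{\ell_0},\qquad \ell_1=\min\{\mu,\ \ell_0+\lceil\log_2(2n+4)\rceil\}.$$
In all cases $\bar\rho\,2^{\ell_1}=O(K\Theta)$.

**The table.** An *entry* of level $\ell$ is an accessible integral segment $S$ of length $2^\ell$. It is stored with its volume $x$, a stock $r$ from which it is feasible, and a bound $\varphi\ge c(S,0)$. For $\ell=0,\dots,\mu$ we form the following *candidates*.

1. If $\ell=0$, take every possibly trivial switch followed by one slot, with the least $r$ and the exact $\varphi$.
2. If $\ell>0$, concatenate any two entries of level $\ell-1$, using (1) and (2).
3. If $\ell>\ell_1$, also form all *patches*. Let each of $S_1,S_2$ be a concatenation of at most $\nu$ entries of level $\ell_0$. Take a catalogue triple $(G,a,\hat c)$ with $|G|>0$ and scale it by the factor $\alpha$ that makes $|S_1GS_2|=2^\ell$. From $\alpha a$, it then costs at most $\max\{1,\alpha^2\}\hat c$. Apply Lemma 5 with every admissible choice of $j,j',\hat x$. Compute $r$ and $\varphi$ from (1), (2) and Lemma 5, rounding $\varphi$ up to an integer.

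We then *trim* the candidates. Round each $r_i$ up to a multiple of $\gamma Y_i$. Discard the candidate unless $r\le2ZY$ and $|\Delta(x)|\le2ZY$. Group the rest by their initial and final setups, by $r$, and by the numbers
$$\lfloor\log_{1+\kappa}x_i\rfloor\quad(i\in J_0),\qquad \lfloor x_i/(\kappa Y_i)\rfloor\quad(i\in J),$$
where $\log0=-\infty$. In each group, keep a candidate of least $\varphi$ as an entry.

There are polynomially many groups, so the table is built in polynomial time. Each entry points to $O(1)$ earlier objects, and a query for $x(t)$ descends into only one of them. Thus entries are accessible. Replacing a candidate by the entry of its group changes $x_i$ by an integer of absolute value at most
$$\kappa\min\{x_i,Y_i\}.\tag{3}$$

**The reference schedule.** For the analysis, fix a cyclic schedule of average cost $c^*\le\min\{\lambda,(1+\varepsilon)\mathrm{OPT}\}$. Repeat it in both directions, with one possibly trivial switch before each slot. We regard an interval $I$ with integer endpoints as a segment. Its initial stock is $a(I)$ and its cost is $c(I)=c(I,a(I))$. An integer time is *low* if the stock at that time is at most $KY$.

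Short intervals are represented with their exact volume.

**Lemma 7.** *Let $I$ have low endpoints and length at most $2^{\ell_1}$.*

1. *It has at most $Z$ cheap slots, and its stock never exceeds $ZY$.*
2. *If $|I|=T_0$ and $\ell_0<\mu$, then some cheap mode has at least $\Theta$ slots in $I$.*
3. *If $|I|$ is a power of two, then some entry has the setups and volume of $I$, with $r\le a(I)+(\mu+1)\gamma Y$ and $\varphi\le c(I,0)$.*

*Proof.* The total stock of the expensive products grows over $I$ by $\bar\rho|I|$ minus the number of cheap slots. At both endpoints it lies in $[0,nK\Theta]$. So the number of cheap slots is within $nK\Theta$ of $\bar\rho|I|$. This number is $O(K\Theta)$, and in the situation of part 2 it is at least $\nu\Theta$, which proves that part.

Inside $I$, the total expensive stock is at most $nK\Theta+\bar\rho|I|$. The stock of a cheap product grows by at most the number of cheap slots. Since $Y_i\ge1/4$, part 1 follows for large $C_2$.

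For part 3, use induction over the dyadic subintervals of $I$. Each has $\min\{x_i,Y_i\}\le Z$ for all $i$, so by (3) trimming does not change its volume. Rounding adds at most $\gamma Y$ to $r$ at each level. By part 1, none of these candidates is discarded. ∎

Call a time $t$ *calm* if $t+kT_0$ is low for all integers $|k|\le n+2$. At a time that is not low we have $w\cdot y>K\lambda$. Hence only an $O(1/K)$ fraction of the integer times are not calm.

Choose an interval of length $2^\mu$ whose start is uniformly random within one period. Its dyadic subintervals of length at least $2$ whose midpoints are not calm have expected total length $O(\mu/K)2^\mu=O(\varepsilon^2)2^\mu$. With probability $1-O(\varepsilon)$, that total is at most $\varepsilon2^\mu$ and both endpoints of the interval are calm. Its expected cost is $c^*2^\mu$. So we can fix an interval $I^*$ with these two properties and
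$$c(I^*)\le(1+O(\varepsilon))c^*2^\mu.\tag{4}$$

We build a tree with root $I^*$, in which a node of length $2^\ell$ has level $\ell$. A node is *long* if $\ell>\ell_1$. A long node with a calm midpoint has its two halves as children, and all other nodes are leaves. Every node has calm endpoints, and the long leaves have total length at most $\varepsilon2^\mu$.

Let $I$ be long. By Lemma 7(2), two of its first $n+2$ blocks of length $T_0$ each contain at least $\Theta$ slots of the same cheap mode $j$. The *head* of $I$ runs from its start to the end of the earlier of these two blocks. Define the *tail* and a cheap mode $j'$ symmetrically. We let each choice depend only on the relevant endpoint of $I$.

The rest of $I$ is its *core* $I^\circ$. It has low endpoints and contains the cores of all long descendants of $I$. Put
$$m_i(I)=\min\{x_i(I^\circ),Y_i\}\qquad(i\in J_0).$$
By construction, $m_j(I)\ge\Theta$ and $m_{j'}(I)\ge\Theta$.

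A patch can imitate a long node while making a prescribed correction to its volume.

**Lemma 8.** *Let $I$ be long, and let $e$ be an integer vector with sum zero and $|e|\le\gamma m(I)$. Then some patch has the setups and length of $I$ and satisfies*
$$|x-x(I)-e|\le\delta m(I),\qquad r\le a(I)+O(\varepsilon)Y,$$
$$\varphi\le c(I,0)+O(\varepsilon)c(I)+O(\lambda)|I|.$$

*Proof.* Write $m=m(I)$. Apply Lemma 7(3) to the blocks of the head and the tail to obtain $S_1$ and $S_2$.

Apply Lemma 4 to $I^\circ$ and add a further $\gamma Y$ to the stock. This gives a segment $G^*$ of integer volume $x^*=x(I^\circ)+e$, with all stocks at least $\gamma/4\ge\beta$. Since $\gamma K=\varepsilon$, its initial and final stocks are within $O(\varepsilon)Y$ of those of $I^\circ$. Its cost is at most $(1+O(\varepsilon))c(I^\circ)+O(\varepsilon)\lambda|I^\circ|$.

Take the triple that Lemma 6 provides for $G^*$. Scaling it to length $|I^\circ|$ requires a factor $1\pm O(\beta)$. Call the result $G$ and its volume $\tilde x$. Then $|\tilde x_i-x_i^*|=O(\beta)(x_i^*+1)$. The initial and final stocks of $G$ are within $O(\beta K)Y$ of those of $G^*$. Since the two lengths agree, this also gives $|\tilde x_i-x_i^*|=O(\beta K)Y_i$ for $i\in J$. Together,
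$$|\tilde x_i-x_i^*|\le\theta(m_i+1)\quad(i\in J_0),\qquad\text{where }\theta=O(\beta K)=O(\delta/C_3).$$

If $\theta(m_i+1)<1/\nu$, put $\hat x_i=x_i^*$. This moves the sum of the coordinates by less than $1$. The other coordinates can therefore be rounded up or down so that the sum is exactly $|I^\circ|$. For these other coordinates and large $C_3$, we have $m_i\ge1$ and
$$|\hat x_i-x_i^*|\le\theta(m_i+1)+1\le(\nu+1)\theta(m_i+1)\le\delta m_i/2 .$$

Apply Lemma 5 with the modes $j,j'$ of $I$. It changes the volumes of these modes by $\nu=\delta\Theta/2$, so the bound on $x$ follows. The extra stock it requires is $O(\delta)Y$, and the extra cost is $O(\lambda)|I|$. The bounds on $r$ and $\varphi$ now follow from (1) and (2). ∎

Patches cost up to $O(\lambda)$ extra per slot, so we can afford only a few of them. These are enough to keep the errors from accumulating.

**Lemma 9.** *Some entry of level $\mu$ satisfies*
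$$|x_i-x_i(I^*)|\le\gamma\min\{x_i(I^*),Y_i\}\quad(i\in J_0),$$
$$r\le a(I^*)+O(\varepsilon)Y,\qquad \varphi\le c(I^*,0)+O(\varepsilon)\lambda2^\mu .$$

*Proof.* Level by level, we assign to each node $I$ an entry with the setups and length of $I$. Write its volume as $x(I)+e(I)$. Nodes of level $\ell_1$ receive the entries of Lemma 7(3), with $e(I)=0$.

For a long node, let $e^-(I)$ be the sum of the errors of its children, or zero if it is a leaf. Put $f(I)=e(I)-e^-(I)$. We maintain the following invariant for every long node $I$ and every completed level $\ell>\ell_1$ not above that of $I$:
$$\Big|\sum_{I'\subseteq I,\ I'\text{ a node of level }\ell}f(I')\Big|\le\frac{\gamma}{\mu}\,m(I).\tag{5}$$
Summing over levels gives $|e^-(I)|\le(1-1/\mu)\gamma m(I)$ before $I$ is treated, and $|e(I)|\le\gamma m(I)$ afterwards.

*Assignment.* Each $m_i(I)$ is zero or lies in $[1/4,2^\mu]$. Divide the nodes of the current level into at most $Q$ classes according to the vector $(\lceil\log_2m_i(I)\rceil)_i$. Treat each class from left to right, and let $\sigma$ be the sum of $f$ over its nodes treated so far. Choose a candidate as follows.

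- At every $K$-th node of the class, take the patch of Lemma 8 for $e=e^-(I)-\sigma$.
- At any other leaf, take the patch for $e=0$.
- At any other node, concatenate the entries of its children.

Assign to $I$ the entry of this candidate's group. The bounds on volumes and stocks below show that the candidate is not discarded.

*Volumes.* The candidate has volume at most $2x(I)$. By (3), trimming does not change an expensive coordinate, nor a cheap one with $x_i(I)<4Z$. For the remaining coordinates, Lemma 7(1) applied to the head and the tail gives $x_i(I^\circ)\ge x_i(I)-2Z\ge x_i(I)/2$. Thus trimming changes the volume by at most $4\kappa m(I)\le\delta m(I)$.

Consequently, every $K$-th node resets $\sigma$ to a vector bounded by $2\delta m(I)$, and every other node changes it by at most $2\delta m(I)$. Within a class, the vectors $m(I)$ agree up to a factor of $2$. So at all times, and for every $I$ in the class,
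$$|\sigma|\le4K\delta\,m(I),\qquad |f(I)|\le6K\delta\,m(I).$$
The first bound gives $|e^-(I)-\sigma|\le\gamma m(I)$ at the next reset, as Lemma 8 requires.

The nodes in the sum (5) have disjoint cores inside $I^\circ$, so the sum is bounded by $6K\delta\,x(I^\circ)$. They are also consecutive within each class. Each class therefore contributes a difference of two values of $\sigma$, and coordinate $i$ of the sum is bounded by $8KQ\delta\,Y_i$. Since $8KQ\delta=\gamma/\mu$, this proves (5).

*Stocks.* Patches and the entries of Lemma 7(3) have $r\le a(I)+O(\varepsilon)Y$. By (2), each further level of concatenation and rounding adds at most $2\gamma Y$ to this bound. In total this adds $2\mu\gamma Y=O(\varepsilon)Y$.

*Costs.* Consider the loss $\varphi-c(I,0)$. Trimming does not increase it. By (1), the loss of a concatenation is at most the sum of the losses of the children plus $n\gamma\lambda|I|$. Over all levels these extra terms sum to $O(\varepsilon)\lambda2^\mu$.

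The maximal patched nodes are disjoint. Their total length is at most $(\varepsilon+\mu/K)2^\mu$. By Lemma 8 and (4), their losses sum to $O(\varepsilon)\lambda2^\mu$ as well. ∎

*Proof of Theorem 1.* It remains to close the cycle. Let $C$ be the least multiple of $P$ with $C\ge2^\mu+nP(K+1)\lambda$. Try every entry of level $\mu$ with $x_i\le\rho_iC$ for all $i\in J_0$. For each, try every initial stock $a$ with $r\le a\le2ZY$ and each $a_i$ a multiple of $\gamma Y_i$. Let $b=a+\Delta(x)$.

We append $\rho_iC-x_i$ slots of each mode $i$ and switch back to the initial setup. This restores the stock $a$ at time $C$. Counted from time $2^\mu$, the $k$-th appended slot of product $i$ must end by its deadline $\lfloor(b_i+k-1)/\rho_i\rfloor+1$. We order the production slots by deadline, breaking ties by product, and put the idle slots last. This part is accessible by binary search over the deadlines.

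The cycle is feasible if all deadlines are met. A deadline is missed exactly when, for some integer $t\ge0$, more than $t$ slots have deadline at most $t$. Equivalently, there are integers $t\ge0$ and $0\le k_i\le\rho_iC-x_i$ with
$$\sum_{i\in J}k_i>t,\qquad b_i+k_i-1<\rho_it\quad\text{whenever }k_i>0 .$$
These are $2^n$ integer programs in at most $n+1$ variables. Integer feasibility in fixed dimension is decidable in polynomial time [11], so we can reject the cycles that miss a deadline. We bound the cost of each remaining cycle by
$$\varphi+2^\mu w\cdot a+(C-2^\mu+1)\Big(\max s_{i,j}+W\big(\max_ib_i+C-2^\mu\big)\Big),\tag{6}$$
and its average cost by (6) divided by $C$.

Now take the entry of Lemma 9 and the least grid vector $a\ge\max\{r,a(I^*)+\gamma Y\}$. We have $|\Delta_i(x)|\le(K+1)\lambda$ and $x_0-\rho_02^\mu=-\sum_i\Delta_i(x)$. Every positive $\rho_i$ is at least $1/P$, so $x_i\le\rho_iC$ for those modes. If $\rho_0=0$, the reference schedule never idles, so $x_0=0$.

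Moreover, $b$ is at least the final stock of $I^*$. The continuation of the reference schedule therefore meets all the deadlines, and hence so does the deadline order. The last term of (6) is $2^{O(L)}K^2$, which is at most $\varepsilon2^\mu$ for large $C_1$. By Lemma 9, (1) and (4), the average cost is at most $c^*+O(\varepsilon)\lambda\le(1+O(\varepsilon))\mathrm{OPT}$. ∎

## 4 Continuous Case with a constant number of products

We reduce this case to the Fixed one by using short slots. Let OPT be the optimum of an instance of LSP(C,$n$). For a positive integer $M$, let $\mathrm{OPT}_M$ be the optimum of LSP(F,$n$) with the same rates and holding costs, and with switching costs $M^2s_{i,j}$.

**Lemma 10.** *A schedule of average cost $\bar c$ for this Fixed instance gives a Continuous schedule of average cost $\bar c/M$. Moreover, $\mathrm{OPT}_M\le M\cdot\mathrm{OPT}+O(W)$.*

*Proof.* Scale the Fixed schedule by $1/M$ and charge the original switching costs. This divides its total cost by $M^2$ and its length by $M$.

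Conversely, take any Continuous cycle. Replace each phase of constant rate by many alternations of full production and idling, with production first. This preserves feasibility and increases the cost arbitrarily little. Scale by a factor arbitrarily close to $M$ that makes the length rational. Then repeat the cycle until all its volumes are integers.

Round all cumulative volumes up and add $\nu$ to each initial stock. By Lemma 2, the result is a feasible integral cycle, and its average cost has grown by $O(W)$. ∎

Suppose that $s_{i,j}\ge1$ for $i\ne j$. A cycle of length $C$ with $k$ switches splits into $k$ intervals of constant setup. In such an interval of length $u$, some product is not made, and its holding costs are at least $u^2/2$. The total cost is therefore at least $k+C^2/(2k)\ge C$, so $\mathrm{OPT}\ge1$.

Take $M=\lceil W/\varepsilon\rceil$, which has polynomial encoding length. Theorem 1 and Lemma 10 then give a ratio of $1+O(\varepsilon)$. Rescaling $\varepsilon$ yields our second result.

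**Theorem 2.** *Fix $n\ge2$. Given $\varepsilon>0$ and a feasible instance of LSP(C,$n$) whose switching costs satisfy the triangle inequality and are positive for $i\ne j$, one can compute an accessible cyclic schedule of average cost at most $(1+\varepsilon)\mathrm{OPT}$, in time polynomial in the binary input size and $1/\varepsilon$.*

## A Markov chains with few states (Tools for Lemma 6)

Consider a time-dependent Markov chain on $\nu$ states, run for at most $N$ steps. A *node* is a pair of a time and a state. Fix a target state at the final time, and let $v(o)$ be the probability of reaching it from node $o$. Along the chain, $v$ is a martingale. Let $B$ be a positive integer.

**Lemma A1.** *Starting from any node $o$, the expected sum of the absolute increments of $v$ is at most $2(1+4\nu B)^\nu v(o)+(N+1)^{\nu+1}2^{-B}$.*

*Proof.* We may assume that $o$ is not at the final time. Let $\Omega$ be a set of nodes with at most $k\le\nu$ nodes at each time and none at the final time. Stop the chain at the first node after $o$ that is outside $\Omega$. Let $V(o,\Omega)$ be the expected sum of absolute increments until then. Let $D(o,\Omega)$ be the expected absolute difference between the stopped value and $v(o)$. We prove by induction on $k$ that
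$$V(o,\Omega)\le(1+4\nu B)^kD(o,\Omega)+\big((N+1)^k-1\big)N2^{-B}.\tag{7}$$
This suffices, because the set of all nonfinal nodes has $D(o,\Omega)=2v(o)(1-v(o))$. For $k=0$ we have $V=D$.

Let $k\ge1$, and discard the irrelevant nodes of $\Omega$ that are not later than $o$. Let $\omega_t$ be the probability that the chain is still in $\Omega$ at time $t$. At each time at which $\Omega$ has a node, let $o_t$ be one that the stopped chain visits with the largest probability $\pi_t$. Then $\pi_t\ge\omega_t/\nu$. Let $\Omega'$ be $\Omega$ without the nodes $o_t$. Cutting the path at its visits to them gives
$$V(o,\Omega)=V(o,\Omega')+\sum_t\pi_tV(o_t,\Omega').\tag{8}$$
Optional stopping and Jensen's inequality give $D(o,\Omega')\le D(o,\Omega)$.

Let $M_t$ be the value of $v$ at the first visited node among $o_t,o_{t+1},\dots$, or at the stopping node if there is none. By optional stopping, $(M_t)$ is a martingale. For an independent copy $(M_t')$, the process $|M_t-M_t'|$ is a submartingale. With probability $\pi_t^2$, both copies visit $o_t$. In that case the process is zero at index $t$, and by Jensen's inequality its expected next value is at least $D(o_t,\Omega')$.

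Fix $\alpha\in\{1,\frac12,\dots,2^{1-B}\}$, and let $t_\alpha$ be the first time after $o$ with $\omega_t\le\alpha$. Restrict the submartingale to the event that both copies are still in $\Omega$ at time $t_\alpha$. Bounding its final value by the triangle inequality through $v(o)$ gives
$$\sum_{t\ge t_\alpha}\pi_t^2D(o_t,\Omega')\le2\alpha D(o,\Omega).$$
The times with $\alpha/2<\omega_t\le\alpha$ have $\pi_t\ge\alpha/(2\nu)$. They therefore contribute at most $4\nu D(o,\Omega)$ to $\sum_t\pi_tD(o_t,\Omega')$.

In (8), apply the induction hypothesis to the first term and to the terms with $\omega_t>2^{-B}$. The other terms sum to at most $N^22^{-B}$. This gives (7). ∎

Put $\zeta=2^{-B}$ and let $0<\eta<1$. Call two nonnegative numbers $\alpha,\alpha'$ *similar* if $|\alpha-\alpha'|\le\eta(\min\{\alpha,\alpha'\}+\zeta)$.

**Lemma A2.** *Consider recursions $z_t=A_tz_{t-1}+g_t$ and $z_t'=A_t'z_{t-1}'+g_t'$ of at most $N$ steps, with $z_0=z_0'\ge0$. Suppose that the $\nu\times\nu$ matrices are column-stochastic, that $g_t,g_t'\ge0$, and that corresponding entries are similar. Let $U\ge1$ bound the coordinate sums of all $z_t$ and $z_t'$. Put*
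$$\Gamma=2(1+4\nu B)^\nu+1,\qquad E=3\nu U(N+1)^{\nu+1}\zeta .$$
*Then, for all $t$ and $i$, the numbers $z_t(i)+E$ and $z_t'(i)+E$ agree within a factor of $\exp(\eta\Gamma)$.*

*Proof.* Interpolate linearly between the data of the two recursions, and let a dot denote the derivative in the interpolation parameter. Fix a time $T$ and a state $i$, and put $\psi=z_T(i)$. Let $v_t(j)$ be the probability that the interpolated chain goes from state $j$ at time $t$ to state $i$ at time $T$. Then $\psi=v_0\cdot z_0+\sum_{t\le T}v_t\cdot g_t$. The columns of $\dot A_t$ sum to zero, so
$$\dot\psi=\sum_{t\le T}\sum_{j,k}z_{t-1}(j)\,\dot A_t(k,j)\big(v_t(k)-v_{t-1}(j)\big)+\sum_{t\le T}v_t\cdot\dot g_t .$$

Entrywise, $|\dot A_t|\le\eta(A_t+\zeta)$ and $|\dot g_t|\le\eta(g_t+\zeta)$. After taking absolute values, the terms with $\zeta$ contribute at most $2\eta\nu NU\zeta$, and those with $g_t$ at most $\eta\psi$. For the terms with $A_t$, split the mass $z_{t-1}$ according to the node at which it entered, through $z_0$ or through some $g_{t'}$. Lemma A1 bounds their sum by
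$$\eta\big((\Gamma-1)\psi+U(N+1)^{\nu+1}\zeta\big).$$
Thus $|\dot\psi|\le\eta\Gamma(\psi+E)$, and integration proves the lemma. ∎

## B The catalogue (Proof for Lemma 6)

**Words.** We describe a step by a *letter*, which computes the stock before the step from the stock $z$ after it.

- A switch letter leaves $z$ unchanged.
- An idle letter with length $u\in[0,R]$ adds $\rho_ju$ to each $z_j$.
- A production letter for $i$ with fraction $f\in[0,1]$ has length $u=fz_i/(1-\rho_i)$. It replaces $z_i$ by $(1-f)z_i$ and adds $\rho_ju$ to every other $z_j$.

A word of letters with matching setups, together with any final stock $z\ge0$, defines a feasible segment. Every segment $G^*$ as in the lemma arises in this way. We pad its word with empty idle letters to length $N=2^k$, where $k=\lceil\log_2R\rceil$.

Give $z$ an extra coordinate with index $0$. It starts at zero, receives $\rho_0u$ in each step, and influences nothing else. Since $\sum_{j\in J_0\setminus\{i\}}\rho_j=1-\rho_i$, production letters now act by column-stochastic matrices. So every word acts as $z\mapsto Az+g$, with $A$ column-stochastic and $g\ge0$. Its volumes are affine in $z$ and its cost is quadratic in $z$, all with nonnegative coefficients.

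The *profile* of a word is the list of these $O(1)$ coefficients, including the entries of $A$ and $g$. Two words are *similar* if they have the same initial and final setups and their profiles are entrywise similar.

Each letter raises the coordinate sum of $z$ by at most $R$, and $1/(1-\rho_i)\le p_i$. Hence there is a number $U$ of polynomial encoding length that bounds all profile entries of words with at most $N$ letters, and all coordinate sums reached from final stocks at most $2R$. Choose $B=O(\log(UN/\beta))$ such that $E\le\beta/2$ and $NU^2\zeta\le1$. Put
$$\eta=\frac{\beta}{C_4(k+1)\Gamma}$$
for a large constant $C_4$. Since $\nu$ is constant, $1/\eta$ is polynomially bounded.

**Construction.** The profile entries of a letter are polynomials of degree at most two in $f$, $1-f$ and the idle length $u$, with nonnegative coefficients. Round $\min\{f,1-f\}$ and $u$ down to a geometric grid of ratio $1+\eta/3$, replacing values below a sufficiently small threshold by zero. A threshold of polynomial encoding length suffices. This gives polynomially many letters such that every letter is similar to one of them. They are the kept words of level $0$.

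At levels $1,\dots,k$, form all concatenations of two kept words of the previous level. Group them by their setups and by $\lfloor\log_{1+\eta/2}(\alpha+\zeta)\rfloor$ for each profile entry $\alpha$. Keep one word from each of the polynomially many groups.

Profiles are computed in floating point. The formulas for concatenation have degree at most three and involve no subtraction, so the logarithm of the error factor grows by at most a constant factor per level. Mantissas and exponents of polynomial length therefore give any polynomial number of correct bits. In particular, we can ensure that words in the same group are similar.

The catalogue combines each kept word of level $k$ with each final stock whose coordinates lie in $[\beta,2R]$ and have the form $\beta(1+\eta)^t$ for an integer $t$.

**Approximation.** Start with the word of $G^*$ and hold its final stock fixed. In round $\ell=0,\dots,k$, replace every aligned block of $2^\ell$ letters by a similar kept word. For $\ell>0$ this is possible because the previous round made the block a concatenation of two kept words.

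Apply Lemma A2 to the blocks, from last to first. If a product's stock at a block boundary is at least $\beta/2\ge E$, the round changes it by a factor of $1\pm4\eta\Gamma$. Boundaries in one round are also boundaries in all earlier rounds. By the choice of $\eta$, the stocks at the current boundaries therefore remain at least $\beta/2$.

The volumes and the cost of a block are polynomials of degree at most two in these stocks, with nonnegative coefficients. One round thus changes their totals by a factor of $1\pm O(\eta\Gamma)$ and an additive term $O(\eta\zeta NU^2)=O(\eta)$. Finally, rounding the final stock to the grid changes all these quantities by a factor of $1\pm O(\eta)$. For large $C_4$, every value $v^*$ named in the lemma has changed by at most $\beta(v^*+1)/2$.

**Accessibility.** The exact step lengths may have exponentially many digits, so we adjust them slightly. Every prefix and suffix of a kept word is a concatenation of at most $k+1$ kept words. Hence each cumulative volume can be computed in polynomial time to within any tolerance $\xi>0$ of polynomial encoding length.

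Define the new cumulative volume after the $t$-th step of mode $i$ to be its computed value plus $2t\xi$. This defines an accessible segment $G$ in which each step is longer by an amount between $0$ and $4\xi$. Raising the initial stock by $4N\xi$ preserves feasibility. Let $a$ and $\hat c$ be rational upper approximations of this stock and of the resulting cost bound.

All these changes are at most $\xi$ times a number of polynomial encoding length. We choose $\xi$ so that they are at most $\beta/2$, which completes the proof. ∎
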